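# The Large-Residual Phase of an Adaptive Levenberg–Marquardt Method and Its Iteration Count for Generic Polynomial Equations

Claude

*Autonomous unpublished manuscript*

**Abstract:** The adaptive Levenberg–Marquardt (LM) method of Han and Rui uses a parameter designed for large residuals. We ask how many iterations it needs, from the worst starting point, to bring a residual of size $R$ down to a fixed, sufficiently large level. We consider generic real polynomial systems of degrees $\nu_1\le\dots\le\nu_n$, $n\ge2$. If $\nu_1\ge2$, then for any fixed nonmonotone memory the count is $O(\log R)$ for almost all systems if and only if $\nu_2=\dots=\nu_n\le\nu_1+2$. When this condition fails, the monotone version needs $O(R^{2\kappa/3})$ iterations, where $\kappa=\max\{\nu_n/\nu_2,(\nu_n-2)/\nu_1\}-1$. This order is attained on an open set of systems if $\nu_1\ge2$ or if the weight $\theta$ in the LM parameter is positive. For one linear equation and one equation of degree $D\ge4$ in the plane, the choice $\theta=0$ divides the sharp exponent of the monotone version by $D$.

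**Keywords:** Levenberg–Marquardt method; polynomial equations; LM parameter; large residual; iteration complexity

## 1. Introduction

We consider the system

$$F(x)=(f_1(x),\dots,f_n(x))^T=0,\qquad x\in\mathbb R^n,\quad n\ge2,$$

with Jacobian $J(x)$. The LM method [1,2] uses the trial step

$$d_k=-(J_k^TJ_k+\lambda_kI)^{-1}J_k^TF_k. \tag{1}$$

Much of its theory concerns the choice of $\lambda_k$ near a solution. Yamashita and Fukushima [3] and Fan and Yuan [4] used powers of $\|F_k\|$. Fan [5] added a factor $\mu_k$ controlled by a ratio test. Amini et al. [6] combined a bounded function of $\|F_k\|$ with the nonmonotone test of [7]. Local rates under Hölderian error bounds appear in [8,9].

Han and Rui [10] gave large residuals a separate rule. For $\|F_k\|>1$ they take

$$\lambda_k=\mu_k\psi(\|F_k\|),\qquad \psi(r)=\theta\frac{r^\delta}{1+r^\delta}+(1-\theta)r^{-\delta},\qquad \theta\in[0,1],\ \delta\in[1,2]. \tag{2}$$

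Their aim is fast progress from distant points. They test the method from $x_0$, $10x_0$ and $100x_0$, and their best results have $\theta=0$. Their rate analysis, however, assumes that the iterates are near a solution. This leaves a natural question: *how long does the large-residual phase last, and does $\theta$ affect its length?*

General complexity bounds are available [11–14]. If $J$ is $L$-Lipschitz and $\|J^TF\|\ge\sigma\|F\|$, the global phase costs $O(L\|F_0\|/\sigma^2)$ linearizations. This bound goes back to Nesterov [13], and Yudin and Gasnikov [14] proved it optimal for that class. For one polynomial in one variable, Newton's method contracts distant points geometrically; see [15]. In several variables, curved valleys are known to slow the LM method [16]. Brooks [17] measured a growth exponent of $0.660$ in the stiffness of a model valley, which agrees with the factor $2/3$ below. We know of no earlier determination of the count in terms of the degrees of the equations.

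Let the $f_i$ be polynomials of degrees $1\le\nu_1\le\dots\le\nu_n$, and put

$$a=\nu_1,\qquad b=\nu_2,\qquad D=\nu_n,\qquad \kappa=\max\Big\{\frac Db,\frac{D-2}a\Big\}-1 .$$

Thus $\kappa\ge0$, with equality exactly when $b=D\le a+2$. Let $T(R)$ be the largest number of iterations needed to reach a fixed, sufficiently large residual level from a point with $\|F(x_0)\|\le R$. Let $N_0$ be the memory of the ratio test; $N_0=0$ is the monotone version. Under a generic condition on the leading forms (Assumption 1), we prove the following.

- If $\kappa=0$, and $N_0=0$ or $a\ge2$, then $T(R)=O(\log R)$.
- If $\kappa>0$ and $N_0=0$, then $T(R)=O(R^{2\kappa/3})$.
- If $\kappa>0$, and $a\ge2$ or $\theta>0$, then $T(R)\ge cR^{2\kappa/3}$ on a nonempty open set of systems, for every fixed $N_0$.
- For degrees $(1,D)$ with $D\ge4$ and $N_0=0$, the sharp exponent is $2(D-3)/3$ if $\theta>0$, and $2(D-3)/(3D)$ if $\theta=0$.

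For example, the monotone method has a logarithmic count for degrees $(2,4)$ and $(2,3,3)$. Its worst count has order $R^{1/3}$ for $(2,5)$ and $(2,2,3)$. In comparison, when $D>a$, the bound $L\|F_0\|/\sigma^2$ applied level by level, with $L\le CR^{(D-2)/a}$ and $\sigma\ge cR^{1-1/a}$, gives $R^{D/a-1}$. This exponent is strictly larger than $2\kappa/3$.

Section 2 states the algorithm and estimates a single step. Section 3 proves the upper bounds, Section 4 gives the examples and lower bounds, and Section 5 concludes.

## 2. The Adaptive LM Algorithm and Its Steps at Large Residuals

We need only the part of the algorithm of [10] that runs while $\|F_k\|>1$.

**Algorithm 1.** Fix $x_0$, an integer $N_0\ge0$, $\mu_0\ge m>0$ and $0<p_0\le p_1\le p_2<1$. For $k=0,1,\dots$:

*Step 1.* Compute $\lambda_k$ from (2) and $d_k$ from (1).

*Step 2.* Compute

$$M_k=\max_{0\le j\le\min\{k,N_0\}}\|F_{k-j}\|,\qquad P_k=\|F_k\|^2-\|F_k+J_kd_k\|^2,\qquad \hat r_k=\frac{M_k^2-\|F(x_k+d_k)\|^2}{P_k}.$$

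*Step 3.* If $\hat r_k\ge p_0$, accept the step: $x_{k+1}=x_k+d_k$. Otherwise $x_{k+1}=x_k$.

*Step 4.* Put $\mu_{k+1}=4\mu_k$ if $\hat r_k<p_1$, put $\mu_{k+1}=\max\{\mu_k/4,m\}$ if $\hat r_k>p_2$, and put $\mu_{k+1}=\mu_k$ otherwise.

The sequence $M_k$ is nonincreasing, so $\|F_k\|\le\|F_0\|$. Let $h_i$ be the homogeneous part of $f_i$ of degree $\nu_i$.

**Assumption 1.** *For each $i$, the gradients $\nabla h_i,\dots,\nabla h_n$ are linearly independent at every nonzero real common zero of $h_i,\dots,h_n$.*

This condition is open, by compactness of the unit sphere. It holds for almost all coefficients, by the parametric form of Sard's theorem applied to $(h_i,\dots,h_n)$ on the sphere. **We assume it throughout.**

Constants $c,C>0$, and those implicit in $O(\cdot)$ and $\asymp$, may depend on $F$ and on the parameters of the algorithm. We fix a sufficiently large constant $r_*$ and define

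$$T(R)=\sup_{\|F(x_0)\|\le R}\ \inf\{k:\|F_k\|\le r_*\}.$$

All steps below start at points with $\|F\|\ge r_*$. There $\psi(r)\asymp r^\beta$, where $\beta=0$ if $\theta>0$ and $\beta=-\delta$ if $\theta=0$.

For a step $d$ at $x$ with parameter $\lambda$, write

$$t=\|x\|,\quad r=\|F(x)\|,\quad w=F+Jd,\quad E=F(x+d)-w,\quad P=r^2-\|w\|^2,$$

$$s=\|d\|/t,\qquad q=P/r^2,\qquad \chi=\lambda t^2/r^2 .$$

The step minimizes $\|F+Jd\|^2+\lambda\|d\|^2$. Hence

$$J^Tw=-\lambda d,\qquad P=\|Jd\|^2+2\lambda\|d\|^2,\qquad s^2\le\frac q{2\chi}. \tag{3}$$

Moreover,

$$\|F(x+d)\|^2=r^2-P+2w\cdot E+\|E\|^2,\qquad |E_i|\le Cs^2t^{\nu_i}\ \text{ if } s\le1. \tag{4}$$

Call the step *good* if $2|w\cdot E|+\|E\|^2<(1-p_2)P$. A good step lowers the residual and has $\hat r_k>p_2$.

**Lemma 1.** *The following hold.*

1. $ct^a\le r\le Ct^D$.
2. *For all $y\in\mathbb R^n$, $\ \sum_i|y_i|t^{\nu_i}\le C(t\|J^Ty\|+r\|y\|)$.*
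3. *If $|y_i|\le\epsilon t^{\nu_i}$ for all $i$, there is $v$ with $\|v\|\le C\epsilon t$ and $\|y-Jv\|\le C\epsilon r$.*
4. *There is $v$ with $\|v\|\le2t$ and $\|F+Jv\|\le r/2$.*

**Proof.** By Euler's identity and Assumption 1 with $i=1$, the forms $h_i$ have no nonzero common zero. This gives (1).

Let $\mathcal I=\{i:r\le\epsilon_1t^{\nu_i}\}$, with $\epsilon_1$ a small constant. This is a final segment of the indices, and $|h_i(x/t)|\le\epsilon_1+C/t$ on it. By compactness, the matrix with rows $t^{1-\nu_i}\nabla f_i$, $i\in\mathcal I$, has a uniformly bounded right inverse. For $i\notin\mathcal I$ we have $t^{\nu_i}\le Cr$ and $\|\nabla f_i\|\le Cr/t$. Splitting $J^Ty$ accordingly gives (2). Solving $(Jv)_i=y_i$ for $i\in\mathcal I$ gives (3).

For (4), choose the integer $\nu\ge1$ with $t^{\nu-1/2}\le r<t^{\nu+1/2}$. The vector $y=F-Jx/\nu$ has components $(1-\nu_i/\nu)f_i+O(t^{\nu_i-1})$. These are $O(t^{\nu_i-1/2})$ if $\nu_i\ge\nu$, and $O(rt^{-1/2})$ if $\nu_i<\nu$. Applying (3) to the first group gives $v_0=O(t^{1/2})$ with $y-Jv_0=O(rt^{-1/2})$. Take $v=-x/\nu-v_0$. □

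In particular $\|J^TF\|\ge r^2/(4t)\ge cr$, so the gradient stopping test of [10] is inactive in this phase.

**Lemma 2.** *The following hold.*

1. *$q\ge\frac1{32}\min\{1,1/\chi\}$. Consequently $s\le4q$ if $q<1/32$.*
2. *If $q\le1/4$, then $\chi s\ge1/8$, that is, $\lambda\|d\|\ge r^2/(8t)$.*
3. *If $s\le1$, then $|w\cdot E|\le C(s+1/\chi)P$.*
4. *There is a constant $C_0$ such that every step with $\lambda\ge C_0rt^{D-2}$ is good.*

**Proof.** Let $v$ be as in Lemma 1(4). Comparing $d$ with $\alpha v$, $0\le\alpha\le1$, gives $q\ge\alpha-\alpha^2/4-4\chi\alpha^2$. Take $\alpha=\frac1{16}\min\{1,1/\chi\}$ and use Equation (3) to obtain the first statement.

Since $w\cdot F\ge\|w\|^2$, the second follows from

$$2t\lambda\|d\|\ge-w\cdot Jv\ge\|w\|^2-r^2/2 .$$

Lemma 1(2) and Equation (4) give $|w\cdot E|\le Cs^2(t\lambda\|d\|+r^2)$, which implies the third.

In the last case $s\le1$ and $\|E\|\le Ct^{D-2}P/\lambda\le CP/(C_0r)$, which suffices for large $C_0$. □

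By Lemma 2(4), $\mu_k\le R^C$ during a run with $\|F_0\|\le R$. The usual comparison of increases and decreases of $\mu_k$ gives

$$\#\{\text{rejected steps}\}\le\#\{\text{accepted steps}\}+O(\log R). \tag{5}$$

Next we study the *valleys*

$$\mathcal V=\{x:\ r_*\le r\le\epsilon_0t^b\},$$

where $\epsilon_0$ is a small constant. This set is empty if $a=b$. Otherwise, for $x\in\mathcal V$, the direction $x/t$ is close to one of the finitely many unit zeros $u$ of $(h_2,\dots,h_n)$, and $h_1(u)\ne0$.

Rotate so that $u=e_1$, and write $x=(\xi,x')$ and $d=(d_\xi,d')$. After a translation in $x'$,

$$f_i=\xi^{\nu_i-1}\ell_i(x')+\tilde f_i,\qquad \deg_\xi\tilde f_i\le\nu_i-2\qquad(i\ge2), \tag{6}$$

where the $\ell_i$ are independent linear forms. The $\xi$-axis is then an asymptote of the curve $H:=(f_2,\dots,f_n)^T=0$. Rigid motions do not affect the algorithm. We keep the original meaning of $t$, so $\xi/t$ is close to $1$ and $\|x'\|/t$ is small. Define

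$$B=\frac{\partial H}{\partial x'},\qquad A=B^TB,\qquad g=\nabla_{x'}f_1,\qquad S_\lambda=A(A+\lambda I)^{-1},$$

$$\eta=B^{-1}H+f_1A^{-1}g,\qquad \zeta=S_\lambda\eta,\qquad Y=\|\eta\|+1/t,\qquad \varsigma=s(1+Y)+\|\zeta\|.$$

The vector $\eta$ measures displacement from the valley floor, and $\zeta$ is the part of it that the step removes.

**Lemma 3.** *For $x\in\mathcal V$ and $\lambda\ge0$, the following hold.*

1. *$\|J^{-1}\|\le C$ and $s\le1/a+1/4$. The eigenvalues of $A$ are $\alpha_i\asymp t^{2\nu_i-2}$, $i\ge2$. Also $\|x'\|\le CY$ and $\|\eta\|\le Cr/t^{b-1}$.*
2. $d'=-\zeta+O(sY)$.
3. $\|E\|\le C(s\sqrt P+s^2r+t^{D-2}\varsigma^2)$.
4. *If $s$ is small and $x+d\in\mathcal V$, then $\eta(x+d)=\eta-\zeta+O(sY)$, and $S_\Lambda(x+d)=S_\Lambda(x)+O(s)$ uniformly in $\Lambda>0$.*

**Proof.** (1) The matrix with rows $t^{1-\nu_i}\nabla f_i$ is close to the invertible matrix with rows $\nabla h_i(e_1)$, whose first column is $ah_1(e_1)e_1$. The vector $(f_i/t^{\nu_i})_i$ is close to $h_1(e_1)e_1$. Thus $J^{-1}$ is bounded and $J^{-1}F/t$ is close to $e_1/a$. The bound on $s$ follows from $\|d\|\le\|J^{-1}F\|$.

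Likewise $B=\operatorname{diag}(t^{\nu_i-1})\hat B$ with $\hat B$ and $\hat B^{-1}$ bounded. This gives the eigenvalues and

$$\|B^{-1}H\|\asymp\max_{i\ge2}|f_i|t^{1-\nu_i},\qquad \|f_1A^{-1}g\|\le C|f_1|t^{a+1-2b}\le C\min\{1/t,\ r/t^b\}.$$

By Equation (6), $f_i\xi^{1-\nu_i}=\ell_i(x')+O((1+\|x'\|^2)/t)$. The remaining bounds follow.

(2) Equation (6) gives $|\partial_\xi f_i|\le Ct^{\nu_i-2}Y$ for $i\ge2$, so

$$\|B^{-1}\partial_\xi H\|\le CY/t. \tag{7}$$

The last $n-1$ equations of $J^Tw=-\lambda d$ read

$$d'=-S_\lambda\big[\eta+B^{-1}\partial_\xi H\,d_\xi+(w_1-f_1)A^{-1}g\big].$$

The last term in brackets is $O(t^{2a-2b}\|d\|)=O(s/t)$.

(3) Put $Z=1+Y$. In the variables $(\xi/t,x'/Z)$, the polynomial $\tilde f_i$ has coefficients $O(t^{\nu_i-2}Z^2)$. In these variables the point is bounded and the step has size $O(\varsigma/Z)=O(1)$. Hence the value of $\tilde f_i$, its derivative along $d$, and its linearization error are respectively

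$$O(t^{\nu_i-2}Z^2),\qquad O(t^{\nu_i-2}Z\varsigma),\qquad O(t^{\nu_i-2}\varsigma^2).$$

For $\varphi=\xi^{\nu_i-1}\ell_i(x')$ and $\sigma=-d_\xi/\xi$, we have

$$\varphi(x+d)=(1-\sigma)^{\nu_i-1}\big[(1+(\nu_i-1)\sigma)\varphi+\nabla\varphi\cdot d\big].$$

Its linearization error is therefore $O(s^2|\varphi|+s|\nabla\varphi\cdot d|)$. Substitute $\varphi=f_i-\tilde f_i$ and use $|f_i|\le r$, $|\nabla f_i\cdot d|\le\sqrt P$ and $sZ\le\varsigma$.

(4) Along the step, $B$ changes to $B(I+X)$ with $X=O(s)$, and the bound on $\partial_\xi f_i$ remains valid. Integration shows that $B^{-1}H$ changes by $d'+O(sY)$, while $f_1A^{-1}g$ changes by $O(s/t)$. Finally,

$$A(x+d)+\Lambda I=(I+X)^T\big(A+\Lambda(I+O(s))\big)(I+X).$$

Hence $I-S_\Lambda=\Lambda(A+\Lambda I)^{-1}$ changes by $O(s)$. □

The difficulty of the problem near $x$ is measured by

$$K(x)=1+t^{D-2}/r+\min\{t^D/r,\ rt^{D-2b}\}.$$

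**Lemma 4.** *We have $K\le Cr^\kappa$. There are $\chi_0,c>0$ such that a step with $\chi\ge\chi_0$ that is not good satisfies one of the following:*

- *(i) $K^2q\ge c\chi^2$;*
- *(ii) $a<b<D$, $\ r\le\epsilon_0t^b/4$ and $\|\zeta\|\ge c\sqrt\lambda\,t^{2-D}$.*

**Proof.** Lemma 1(1) bounds $t^{D-2}/r$ by $Cr^\kappa$. If $t^b\le r$, then $t^D/r\le r^{D/b-1}$. Otherwise $r^{1/b}\le t\le Cr^{1/a}$, so

$$rt^{D-2b}\le C\max\{r^{D/b-1},r^{1+(D-2b)/a}\}.$$

The last exponent equals $D/b-1$ if $a=b$, and is at most $(D-2)/a-1$ if $a<b$.

Now let $\chi_0$ be large, so that $s$ is small. By Lemma 2(3), a step that is not good has $\|E\|\ge c\sqrt P$. If (i) fails with a sufficiently small constant, Equation (3) gives $s^2rK\le\epsilon\sqrt P$, with $\epsilon$ as small as we wish. If $r>\epsilon_0t^b/4$, then $\|E\|\le Cs^2t^D\le Cs^2rK$, a contradiction.

Thus $r\le\epsilon_0t^b/4$. On $\mathcal V$, Lemma 3(1) gives

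$$t^{D-2}(1+Y)^2\le CrK. \tag{8}$$

Lemma 3(3) now forces

$$t^{D-2}\|\zeta\|^2\ge c\sqrt P,\qquad sY\le C\sqrt\epsilon\,\|\zeta\|.$$

Hence $\|d'\|\ge\|\zeta\|/2$ and $\sqrt P\ge\sqrt\lambda\|\zeta\|/2$, which gives the inequality in (ii).

If $b=D$, Equation (7) also gives $\sqrt P\ge\|Bd'+\partial_\xi H\,d_\xi\|\ge ct^{D-1}\|\zeta\|$. Then $\|\zeta\|\ge ct$, contradicting $\|\zeta\|\le2st$. □

## 3. Upper Bounds for the Iteration Count

**Theorem 1.** *Under Assumption 1, suppose that $\kappa=0$, and that $N_0=0$ or $a\ge2$. Then $T(R)=O(\log R)$.*

**Proof.** Here $b=D$ and $K$ is bounded. By Lemma 4, all steps with $\chi\ge\chi_1$ are good, for some constant $\chi_1$. We claim that every accepted step whose $\chi_k$ is below a given constant satisfies

$$r_{k+1}\le(1-c)M_k. \tag{9}$$

If $r_k\ge\epsilon M_k$ for a fixed $\epsilon>0$, this follows from acceptance and Lemma 2(1). That covers $N_0=0$.

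Let $a\ge2$. Then every step satisfies $\|x+d\|\ge ct$. On $\mathcal V$ this follows from $s\le3/4$. Outside $\mathcal V$ we have $r\asymp t^D$ and $Jx=DF+O(t^{D-1})$. So $\|J(x+d)\|\ge r/2$, while $\|J\|\le Ct^{D-1}$.

It follows that $M_k\le Ct_k^D$. If $r_k<\epsilon M_k$ with $\epsilon$ small, then $x_k\in\mathcal V$. Lemma 3(3) and Equation (8) give $r_{k+1}\le Cr_k\le M_k/2$. This proves the claim.

Every step that increases the residual therefore satisfies Equation (9). So, whenever (9) holds at $k$, all later residuals are at most $(1-c)M_k$, and $M_{k+N_0+1}\le(1-c)M_k$. Thus only $O(\log R)$ iterations satisfy (9).

Put

$$z_k=\mu_kt_k^2M_k^{\beta-2},\qquad z_k'=\mu_{k+1}t_{k+1}^2M_k^{\beta-2}.$$

Then $\chi_k\asymp z_k(M_k/r_k)^{2-\beta}$ and $z_k\le C\mu_k$. Fix a large constant $\Gamma$.

- If $z_k>\Gamma/8$, the step is good, $\mu_k\ge4m$ and $t_{k+1}^2\le2t_k^2$. Hence $z_k'\le z_k/2$.
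- A rejected step therefore has $z_k'\le\Gamma/2$.
- An accepted step with $z_k\le\Gamma$ has $z_k'\le C\Gamma$, because $\|d_k\|^2\le r_k^2/\lambda_k$. It also satisfies (9): either $\chi_k\le C\Gamma$, or the step is good and $r_k<M_k/2$.

Consider $\log^+(2z_k/\Gamma)$, which is initially bounded. Steps of the last kind and changes of $M_k$ increase it by $O(\log R)$ in total. Apart from those changes, each iteration with $z_k>\Gamma$ lowers it by at least $\log2$. So there are $O(\log R)$ accepted steps, and Equation (5) finishes the proof. □

**Lemma 5.** *Let $N_0=0$. A run with $\|F_0\|\le R$ splits into stages whose initial residuals decrease at least geometrically. A stage starting at $\bar x$ contains at most $C(K(\bar x)^{2/3}+\log^2R)$ accepted steps.*

**Proof.** It suffices to consider finite runs ending with an accepted step. Bars denote values at the start of a stage. End the stage once the sum of $q$ over its accepted steps exceeds a small constant $\epsilon_2$, or the residual falls below $\bar r/2$. The geometric decrease follows from $r_{k+1}^2\le(1-p_0q_k)r_k^2$ for accepted steps.

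By Lemma 2(1), the accepted steps other than the last have $\sum s\le4\epsilon_2$. So all iterations of the stage start within $C\epsilon_2\bar t$ of $\bar x$, with $\bar r/2\le r\le\bar r$.

*A counting principle.* Consider a block of consecutive iterations of the stage that ends with an accepted step. Suppose that a number $\Lambda\ge c$ and a function $G(x,\lambda)$ satisfy $G(x,4\lambda)\ge G(x,\lambda)/16$ and

$$G\ge c\min\{1,\Lambda/\lambda\},\qquad G\ge c\sqrt{\lambda/\Lambda}\ \text{ if $\lambda\ge\Lambda$ and the step is not good}. \tag{10}$$

Then the block has at most $C\sum G+C\log R$ accepted steps, where the sum is over accepted steps.

To see this, put $\mu^\circ=\max\{4m,\Lambda/\psi(\bar r)\}$ and $\Phi=\log_4^+(4\mu/\mu^\circ)$, so that $\mu/\mu^\circ\asymp\lambda/\Lambda$. An accepted step has $G\ge c$ unless it is good and $\mu\ge\mu^\circ$. In that exceptional case $\Phi$ drops by one. Any other accepted step raises $\Phi$ by at most $1\le CG$.

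A string of rejections followed by an accepted step with parameter $\lambda$ raises $\Phi$ by at most $C+\log_4^+(\lambda/\Lambda)$. This is at most $CG(x,\lambda)$, by (10) at the last rejected trial. Since initially $\Phi=O(\log R)$, the principle follows.

*Stages without alternative (ii).* Put

$$L=K(\bar x)^{2/3},\qquad \Lambda_0=L\bar r^2/\bar t^2,\qquad G_0=Lq.$$

Then $\chi\asymp L\lambda/\Lambda_0$, and Lemma 2(1) gives the first part of (10). If $\chi<\chi_0$, the second part follows from the first. Alternative (i) of Lemma 4 gives $G_0\ge c(\lambda/\Lambda_0)^2$. Since $\sum G_0\le CL$, the lemma holds if alternative (ii) never occurs in the stage.

*The remaining stages.* Now all iterations start in one valley. We must also count progress towards its floor. Put $\Lambda_i=\bar t^{\,2\nu_i-2}$ for $i\ge2$, and

$$V(x)=\sum_{i\ge2}\|S_{\Lambda_i}\eta\|\asymp\|\eta\|.$$

Work in an eigenbasis of $A$, and let $\vartheta_j=\alpha_j/(\alpha_j+\lambda)$. Choose $i$ maximizing $\vartheta_i|\eta_i|$. Since $\vartheta_i/\vartheta_j\le\max\{1,\alpha_i/\alpha_j\}$, we have $\|S_{\Lambda_i}\eta\|\asymp|\eta_i|$.

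Replacing $\eta$ by $\eta-\zeta$ multiplies its $j$th component by $1-\vartheta_j$. This increases no term of $V$. It lowers the square of the $i$th term by at least $c\vartheta_i\eta_i^2$, and hence that term by at least $c\|\zeta\|$. Lemma 3(4) therefore gives

$$V(x+d)\le V(x)-c\|\zeta\|+Cs\,(V(x)+1/\bar t)$$

for all accepted steps except the last.

Let $W$ be $V+1/\bar t$ divided by the product of $1+Cs$ over the earlier accepted steps of the stage. Then $W\asymp Y$, and each of these steps lowers $W$ by at least $c\|\zeta\|$. Split the stage into the $O(\log R)$ blocks on which $W\in(\bar W/2,\bar W]$, with $\bar W$ a power of two. The accepted steps of a block have $\sum\|\zeta\|\le C\bar W$; for its last step we use $\|\zeta\|\le\|\eta\|$.

Fix a large constant $\Gamma$ and define

$$(L',\Lambda')=\begin{cases}\big(1+(\bar W\bar t^{\,D-b-1})^{2/3},\ L'\bar t^{\,2b-2}\big),&\bar W\ge\Gamma/\bar t,\\ (L,\Lambda_0),&\bar W<\Gamma/\bar t.\end{cases}$$

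Take $G=G_0+L'\|\zeta\|/\bar W$ and $\Lambda=\max\{\Lambda_0,\Lambda'\}$. In the first case $\|\eta\|\asymp\bar W$, so $\|\zeta\|\ge c\bar W\min\{1,\bar t^{\,2b-2}/\lambda\}$. Thus the first part of (10) holds in both cases. In both cases also $L'\sqrt{\Lambda'}\ge c\bar W\bar t^{\,D-2}$, so alternative (ii) implies $G\ge c\sqrt{\lambda/\Lambda'}$. Hence (10) holds.

The block therefore has at most $C(\sum G_0+L'+\log R)$ accepted steps. There are $O(1)$ blocks of the second kind. Blocks of the first kind have $\bar W\le C\bar r/\bar t^{\,b-1}$, so their values $L'$ sum to at most

$$C\log R+C(\bar r\,\bar t^{\,D-2b})^{2/3}\le C\log R+CL.$$

Summing over the blocks proves the lemma. □

**Theorem 2.** *Under Assumption 1, if $\kappa>0$ and $N_0=0$, then $T(R)=O(R^{2\kappa/3})$.*

**Proof.** Sum the bound of Lemma 5 over the stages, using $K\le Cr^\kappa$, and apply Equation (5). □

With a linear equation, the negative power in Equation (2) can improve this bound.

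**Theorem 3.** *Under Assumption 1, let $n=2$, $a=1$, $D\ge4$, $N_0=0$ and $\theta=0$. Then $T(R)=O(R^{2(D-3)/(3D)})$.*

**Proof.** We show that $t_k\le CR^{1/D}$ for $k\ge1$. Outside $\mathcal V$ this holds by definition.

For $x\in\mathcal V$, let $x^N=x-J^{-1}F$ be the Newton point. We have $f_1(x^N)=0$ and $\partial_\xi f_1\ne0$. Lemma 3 with $\lambda=0$ and the normal equations give

$$\|x^N\|\le C(1+r/t^{D-1})\le Cr^{1/D},\qquad x^N-x-d=\lambda(J^TJ)^{-1}d. \tag{11}$$

Suppose first that $t_0\ge\Gamma r_0^{1/D}$, with $\Gamma$ large. Since $\lambda_0t_0\le Cr_0^{1-\delta}\le C$, Equation (11) gives $\|x_0+d_0\|\le C+C\Gamma^{1-D}r_0^{1/D}$. The new residual is at most $\sqrt{1-p_0}\,r_0$, so the step is accepted. Thus $x_0$ or $x_1$ has norm $O(R^{1/D})$.

Next consider a step that enters $\mathcal V$ from outside. In the plane, Assumption 1 and Euler's identity give $\|\nabla f_2\|\ge ct^{D-1}$. So $f_2+\nabla f_2\cdot v=0$ for some $v=O(t)$, and

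$$\|w\|^2+\lambda\|d\|^2\le C(1+\lambda)t^2. \tag{12}$$

If $\lambda\ge1$, then $\|d\|\le Ct$. If $\lambda<1$, then $\|x+d\|\le C|f_1(x+d)|=C|w_1|\le Ct$. So the entry point has norm $O(R^{1/D})$.

Finally, consider a step from $\mathcal V$. Equation (11) gives $(x^N-x-d)\cdot d\ge0$, and hence $\|x+d\|\le t+s\|x^N\|$. Lemmas 2(1) and 3(1) give $s\le Cq$. An accepted step therefore increases $t$ by at most

$$Cq_kr_k^{1/D}\le C(r_k^{1/D}-r_{k+1}^{1/D}).$$

These increases sum to $O(R^{1/D})$.

Thus $t\le C\min\{r,R^{1/D}\}$ for $k\ge1$, and

$$K\le C\big(1+\min\{r^{D-3},\,R^{(D-2)/D}/r\}\big).$$

Apply Lemma 5 from $x_1$, sum the two geometric series on either side of $r=R^{1/D}$, and use Equation (5). □

## 4. Examples and Lower Bounds

We consider families of runs indexed by $\tau\to\infty$ such that, for some $1\le\nu<D$,

$$\|x_0\|\asymp\tau,\qquad r_0\asymp\tau^\nu,\qquad f_i(x_0)=0\ \text{ whenever }\nu_i>\nu. \tag{13}$$

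Here $\mu_0\ge m$ may depend on $\tau$, and the constants do not depend on it. Let $\Omega$ be the ball with centre $x_0$ and radius $\rho\tau$, where $\rho$ is a small constant. The components of degree at most $\nu$ vary by $O(\rho r_0)$ on $\Omega$. So iterates in $\Omega$ have $0.9r_0\le r\le r_0$.

In Lemmas 6 and 7 and Examples 1 and 2, the index $j$ numbers only the *accepted* steps, up to and including the first that leaves $\Omega$.

**Lemma 6.** *If $\|d_j\|\le\rho\tau$, then $\chi_js_j\ge1/8$. If there is also a step $j+1$, then $\lambda_{j+1}\ge c\lambda_j$ and $\|d_{j+1}\|\le C\|d_j\|$.*

**Proof.** The components of degree at most $\nu$ give $\|w_j\|\ge0.9r_0$. So Lemma 2(2) applies, and in particular $\chi_j\ge1$. Between consecutive accepted steps $\mu$ falls by a factor of at most four. This gives the bound on $\lambda_{j+1}$.

Drop the index $j$ and write $+$ for $j+1$. Then

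$$d_+=-(J_+^TJ_++\lambda_+I)^{-1}J_+^T(w+E).$$

By Lemma 1(2),

$$\|(J_+-J)^Tw\|\le C\|d\|\sum_i|w_i|t^{\nu_i-2}\le C(s+1/\chi)\lambda\|d\|.$$

Since $J^Tw=-\lambda d$, the vector $w$ contributes $O(\|d\|)$ to $d_+$. By Lemma 1(3), $E=J_+v+O(s^2r)$ with $v=O(s^2t)$. So $E$ contributes $O(s^2t+s^2r/\sqrt{\lambda_+})=O(\|d\|)$. □

**Lemma 7.** *Suppose that $\mathcal K=\mathcal K(\tau)\to\infty$ and that numbers $\omega_j$ satisfy, uniformly in $j$,*

$$s_j^2\mathcal Kr_0\le C\omega_j,\quad\ \omega_j\le C|E_{j,n}|+o(\sqrt{P_j}),\quad\ \|E_j\|\le C(\omega_j+\sqrt{P_j}),\quad\ \omega_{j+1}\le C\omega_j. \tag{14}$$

*Then, for every fixed $N_0$, at least $c\mathcal K^{2/3}$ steps are needed to leave $\Omega$.*

**Proof.** Accepted steps have $\|E_j\|\le2r_0$. Hence $\omega_j\le Cr_0$ and $s_j=o(1)$.

By Lemma 2(4), there is $\mu^*\asymp r_0\tau^{D-2}/\psi(r_0)$ such that all steps with $\mu\ge\mu^*$ are good. The steps with $\mu>4\mu^*$ thus form an initial segment on which $\mu$ decreases geometrically. Since $\|d\|\le r_0/\sqrt\lambda$, their total length is $o(\tau)$. We discard them.

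The remaining steps have $\lambda_j\le Cr_0\tau^{D-2}$. Lemmas 1(2) and 6 give

$$|w_{j,n}|\le C\tau^{1-D}\lambda_j\|d_j\|\le C\sqrt{r_0/\tau^D}\sqrt{P_j}=o(\sqrt{P_j}).$$

So $|f_n(x_j)|\le2\sqrt{P_j}$. Since $E_{j,n}=f_n(x_{j+1})-w_{j,n}$, every step but the last satisfies

$$\omega_j\le C\sqrt{P_{j+1}}+o(\sqrt{P_j}). \tag{15}$$

Equations (4), (14) and (15) and Lemma 2(3) now yield

$$r_{i+1}^2\le r_i^2+CP_i+C\omega_{i-1}^2\le r_i^2+CP_i+o(P_{i-1}).$$

Fix $j$ and put $\Delta_i=M_j^2-r_{i+1}^2$ for $i\ge j$. Acceptance gives $\Delta_i\ge p_0P_i$. For $i>j$ it follows that $\Delta_i\ge\Delta_{i-1}/2-C\Delta_i$. Therefore $\Delta_i\ge cP_j$ for $j\le i\le j+N_0$.

The value $M_{j+N_0+1}$ is one of $r_{j+1},\dots,r_{j+N_0+1}$, so

$$M_j^2-M_{j+N_0+1}^2\ge cP_j.$$

Summing, and bounding each of the last $N_0+1$ terms by $r_0^2$, gives $\sum P_j\le Cr_0^2$. By (14) and (15), $\sum s_j^4\le C\mathcal K^{-2}$. If $N$ steps suffice to leave $\Omega$, Hölder's inequality gives

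$$c\le\sum s_j\le CN^{3/4}\mathcal K^{-1/2}.$$

This is the assertion. □

**Example 1 (a curved cone).** Let $b<D$, so $n\ge3$. Write $x=(\xi,x')$ with $x'=(y_2,\dots,y_n)$. For a small $\epsilon>0$, consider the model

$$f_1=\tfrac ba\epsilon\xi^a+\xi^{a-1}(y_2+y_n),\qquad f_2=\epsilon\xi^b+\xi^{b-1}y_2,$$

$$f_i=\xi^{\nu_i-1}y_i\quad(2<i<n),\qquad f_n=\xi^{D-1}y_n+\xi^{D-2}\|x'\|^2 .$$

*Every system satisfying Assumption 1 that is sufficiently close to this model has $T(R)\ge cR^{\frac23(D/b-1)}$ for large $R$.*

**Proof.** On the curve $\xi=1$, $f_3=\dots=f_n=0$ through $e_1$, the model has

$$\det J=(a-b+2b\epsilon)y_2+O(y_2^2),$$

which changes sign. The sign change persists for the polynomials $\tau^{-\nu_i}f_i(\tau\,\cdot)$ of a nearby system when $\tau$ is large. So there is $x_0$ with $\|x_0/\tau-e_1\|\le\epsilon^2$ at which $f_3,\dots,f_n$ and $\det J$ vanish.

Until we apply Lemma 7, the displayed constants are independent of $\epsilon$. We have $\epsilon\tau^b/2\le r_0\le C\epsilon\tau^b$, so Equation (13) holds with $\nu=b$. Take $\rho\ll\epsilon^2$. On $\Omega$ the rows $\tau^{1-\nu_i}\nabla f_i$, $i\ge2$, equal $e_i+O(\epsilon)$. They have a common unit null vector $z(x)=e_1+O(\epsilon)$. The product $\nabla f_1\cdot z$ vanishes at $x_0$, so it is $O(\rho\tau^{a-1})$ on $\Omega$. By Equation (3),

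$$\lambda\,d\cdot z=-w_1\,\nabla f_1\cdot z. \tag{16}$$

We show by induction that $\|d_j\|\le C\epsilon\tau$ and $|d_j\cdot z|\le\epsilon\|d_j\|$. The quadratic Taylor term of the model's $f_n$ at $e_1$ is $(D-1)d_\xi d_{y_n}+\|d'\|^2$. So these two bounds imply

$$E_{j,n}\ge\tfrac12\tau^{D-2}\|d_j\|^2,\qquad\text{and hence}\qquad \|d_j\|^2\le4r_0\tau^{2-D}=o(\tau^2).$$

For $j=0$, Equation (16) gives $d_0\perp z$. Together with $\|Jd_0\|\le r_0$, this gives $\|d_0\|\le Cr_0/\tau^{b-1}\le C\epsilon\tau$. For $j\ge1$, Lemma 6 gives first $\|d_j\|=o(\tau)$ and then $\lambda_j\|d_j\|\ge r_j^2/(8t_j)$. By (16), $|d_j\cdot z|\le C(\rho/\epsilon)\|d_j\|$, which completes the induction.

Thus (14) holds with $\omega_j=\tau^{D-2}\|d_j\|^2$ and $\mathcal K=\tau^{D-b}$. Apply Lemma 7 with $\tau\asymp R^{1/b}$. □

**Example 2 (a curve approaching its asymptote).** Let $a<b$ and $D\ge a+3$. In the coordinates (6), write

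$$f_n=\xi^{D-1}\ell_n(x')+\xi^{D-2}Q(x')+(\text{terms of degree at most }D-3\text{ in }\xi),\qquad\deg Q\le2.$$

Suppose that, for some valley, the quadratic form $\hat Q(\sigma,v)=\sigma^2Q(v/\sigma)$ is positive definite. This condition is open, because the coordinates can be chosen continuously in the coefficients. It holds for

$$f_1=\xi^a,\qquad f_i=\xi^{\nu_i-1}y_i\quad(1<i<n),\qquad f_n=\xi^{D-1}y_n+\xi^{D-2}(1+\|x'\|^2).$$

Start at the point of this valley with $\xi=\tau$ and $H=0$, which exists for large $\tau$ by the implicit function theorem. If $a=1$, assume that the initial LM parameter is bounded away from zero; this is automatic if $\theta>0$.

*Under these conditions and Assumption 1, at least $c\tau^{\frac23(D-2-a)}$ steps are needed to leave $\Omega$.*

**Proof.** Equation (13) holds with $\nu=a$. Iterates in $\Omega$ lie in $\mathcal V$ and have $Y\le C$. So $x'$ and $d'$ are bounded, and $\varsigma\asymp s+\|\zeta\|\asymp|\sigma|+\|d'\|$, where $\sigma=-d_\xi/\xi$.

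For $U=\xi\ell_n(x')+Q(x')$, direct expansion gives

$$U(x+d)=(1-\sigma^2)U+(1-\sigma)\nabla U\cdot d+\hat Q(\sigma,\sigma x'+d').$$

The remainder $f_n-\xi^{D-2}U$ has value $O(\tau^{D-3})$, derivative $O(\tau^{D-3}\varsigma)$ along $d$, and linearization error $O(\tau^{D-3}\varsigma^2)$. Since $r\le C\tau^{D-3}$, we obtain

$$\xi^{D-2}U=O(\tau^{D-3}),\qquad \xi^{D-2}\nabla U\cdot d=O(\sqrt P+\tau^{D-3}\varsigma).$$

Consequently

$$E_n=((1-\sigma)\xi)^{D-2}\hat Q(\sigma,\sigma x'+d')+O(|\sigma|\sqrt P+\tau^{D-3}\varsigma^2).$$

For an accepted step with $|1-\sigma|\ge c$, this implies

$$\omega:=\tau^{D-2}\varsigma^2\le C(|E_n|+|\sigma|\sqrt P)\le Cr_0,\qquad\text{so}\qquad\varsigma=O(\tau^{-1/2}). \tag{17}$$

We check $|1-\sigma|\ge c$ for the first accepted step. If $a\ge2$, it follows from $s\le3/4$. If $a=1$, the vector $z=(1,-B^{-1}\partial_\xi H)=e_1+O(1/\tau)$ satisfies Equation (16). Since $\lambda\ge c$ and $w_1=f_1(x+d)$, we get $|d_\xi|\le C(|\xi+d_\xi|+1)$, as required. For later steps $\sigma=o(1)$, by Lemma 6 and induction. So (17) holds for all $j$.

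Lemma 3(3) and (17) give the first three conditions in (14), with $\mathcal K=\tau^{D-2-a}$. Finally, Lemmas 6 and 3(4) give $s_{j+1}\le Cs_j$ and

$$\|\zeta_{j+1}\|\le\|S_{\lambda_{j+1}}(I-S_{\lambda_j})\eta(x_j)\|+Cs_j\le C\|\zeta_j\|+Cs_j,$$

where both matrices are evaluated at $x_j$. Hence $\omega_{j+1}\le C\omega_j$, and Lemma 7 applies. □

**Example 3 (a linear equation).** For $D\ge4$, let

$$F(X_1,X_2)=\big(X_1-X_2/6,\ \ (2X_2)^D-X_1^D+X_1^{D-2}\big)^T. \tag{18}$$

Assumption 1 holds. Substituting $X_1=(2\xi-y)/\sqrt5$ and $X_2=(\xi+2y)/\sqrt5$ gives $Q(y)=c_1+c_2y^2$ with $c_1,c_2>0$. So Example 2 applies to the valley in direction $(2,1)$.

*If $\theta=0$ and $N_0=0$, then $T(R)\ge cR^{2(D-3)/(3D)}$ for large $R$.*

**Proof.** Start at $(\tau,0)$, where $r_0\sim\tau^D$ and $\partial f_2/\partial X_2=0$. For $\lambda\le1$, Equation (12) gives $w_2=O(\tau)$. So the first coordinate of the trial point is $X=(1-1/D+o(1))\tau$. By the second normal equation, its other coordinate is $6X/(1+36\lambda)$. At the trial point,

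$$f_2=X^D\Big[\Big(\frac{12}{1+36\lambda}\Big)^D-1+X^{-2}\Big].$$

For large $\tau$ this is negative at $\lambda=1/3$, positive at $\lambda=1/6$, and larger than $r_0$ for $\lambda\le1/12$.

For each large integer $l$, the intermediate value theorem therefore gives $\tau_l\asymp4^{l/(\delta D)}$ such that $\lambda=4^l\mu_0r_0^{-\delta}$ lies in $[1/6,1/3]$ and produces a trial point with $f_2=0$. The first $l$ trials are rejected, and this one is accepted.

The next LM parameter is bounded away from zero. Since $N_0=0$, the rest of the run is covered by Example 2 and takes at least $c\tau_l^{2(D-3)/3}$ steps. For every large $R$, some $\tau_l\asymp R^{1/D}$ has $r_0\le R$. □

**Theorem 4.** *The following hold.*

1. *Let $\kappa>0$, and let $a\ge2$ or $\theta>0$. For every fixed $N_0\ge0$, there is a nonempty open set of systems of the given degrees, satisfying Assumption 1, for which $T(R)\ge cR^{2\kappa/3}$ for all large $R$. If $N_0=0$, these systems have $T(R)\asymp R^{2\kappa/3}$.*
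2. *For the system (18) with $D\ge4$ and $N_0=0$,*

$$T(R)\asymp\begin{cases}R^{2(D-3)/3},&\theta>0,\\ R^{2(D-3)/(3D)},&\theta=0.\end{cases}$$

**Proof.** (1) If $\kappa=D/b-1$, use Example 1. Otherwise $(D-2)/a>D/b\ge1$, so $a<b$ and $D\ge a+3$. Then use Example 2 with $\tau\asymp R^{1/a}$. In both cases, intersect the open set of examples with the open dense set given by Assumption 1. Theorem 2 gives the matching upper bound.

(2) For $\theta>0$, combine Theorem 2 and Example 2. For $\theta=0$, combine Theorem 3 and Example 3. □

Theorems 1 and 4 together give the following classification.

**Corollary 1.** *Fix the parameters of Algorithm 1, including any $N_0\ge0$, and fix degrees $2\le\nu_1\le\dots\le\nu_n$. Then $T(R)=O(\log R)$ for almost all systems of these degrees if and only if*

$$\nu_2=\dots=\nu_n\le\nu_1+2 .$$

## 5. Conclusions

For generic systems with no linear equation, the degrees alone decide whether the large-residual phase of the adaptive LM method is always logarithmic. Two obstructions arise. A curved cone gives the ratio $\nu_n/\nu_2$, and a curve approaching its asymptote gives $(\nu_n-2)/\nu_1$. For the monotone method they determine the sharp exponent, independently of $\theta$ and $\delta$. For planar systems of degrees $(1,D)$, $D\ge4$, the pure negative power $\theta=0$ divides the monotone exponent by $D$.

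The results also suggest a remedy when all degrees have the same parity and $D\ge2$. Multiplying $f_i$ by $(1+\|x\|^2)^{(D-\nu_i)/2}$ preserves the real solutions and Assumption 1, and Theorem 1 applies to the new system.

For $N_0\ge1$ and $\kappa>0$ we have proved only lower bounds, and the exact exponent remains open. So does the full classification with a linear equation when $N_0\ge1$, or when $\theta=0$ and $n\ge3$.
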